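# The Fisher Spectrum of Wide Random and Smoothed ReLU Networks in the Quotient Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive rescaling of hidden nodes does not change a ReLU network, and Quotient SGD removes this symmetry by optimizing path values. We study how much degeneracy remains in the Fisher matrix, which is the Hessian of the population square loss at an exact fit. We consider bias-free networks with a fixed number $L$ of hidden layers, whose widths and input dimension equal a large number $n$.

Our main inequality holds for arbitrary weights and input distributions of bounded scale, once both are perturbed by Gaussian noise of any constant level. Up to a polylogarithmic factor and a superpolynomially small error, it bounds the Fisher form on the quotient space from below by a diagonal form. Each edge is weighted by the probability that both of its endpoints are near their thresholds. It follows that all but an arbitrarily small fraction of the eigenvalues are within a polylogarithmic factor of one in the path metric.

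For He-distributed weights, Gaussian inputs and $L\ge2$, we determine every eigenvalue up to polylogarithmic factors, apart from a vanishing fraction at the top. The $k$-th smallest is $(k/n^2)^{\kappa_L}$ for $k\ge n$, and the smallest is $n^{-\kappa_L-\kappa_{L-1}}$, with explicit exponents $\kappa_L\sim 2L^2/(9\pi^2)$. In the limit of small initial error, this gives a power law for SGD in the path metric.

## 1 Introduction

The local speed of a gradient method is governed by the curvature of the loss. For ReLU networks, some directions have no curvature at all, because rescaling a hidden node leaves the function unchanged. The Quotient SGD paper (Anonymous; see also Meng et al. (2018)) removes these directions. It describes the quotient space by path values, shows that its dimension is #weights − #(hidden nodes), and argues that optimization benefits because manifolds of critical points lose dimension.

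A dimension count does not say whether the resulting problem is well conditioned. For that, one needs the small eigenvalues of a matrix of order $n^2$ whose entries couple all layers through discontinuous gates. The spectral results known to us concern one hidden layer, a few moments, or the largest eigenvalues, and the identifiability results for deep ReLU networks are qualitative.

This work is concerned with the small eigenvalues for wide, bias-free networks of any fixed depth.

First, we prove an edgewise lower bound on the Fisher form (Theorem 3.3). It applies to weights and input distributions of bounded scale after constant Gaussian smoothing. A direction in the quotient space can be nearly flat only if it is essentially supported on edges whose two endpoints are rarely near their thresholds together. Cancellation between nodes or layers creates no other nearly flat directions. In particular, almost all of the spectrum is within logarithmic factors of one (Theorem 3.5).

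Second, for He-distributed weights and Gaussian inputs, we show that the bound is sharp eigenvalue by eigenvalue, up to logarithms and outside a vanishing fraction at the top (Theorem 3.6). The quotient removes every zero eigenvalue. It leaves a power law of small eigenvalues whose exponent grows quadratically with depth.

Third, we turn to optimization. The exact gradient in the metric of all path values can be computed in linear time (Proposition 4.1). For a He-distributed target and vanishing initial error, SGD in this metric follows a power law for a polynomially long time (Theorem 4.2). In the skeleton coordinates of Quotient SGD, the condition number at that target is $n^{\kappa_L+\kappa_{L-1}+O(1)}$ (Corollary 4.3).

All proofs are in the Appendix.

## 2 Backgrounds

### 2.1 ReLU Neural Networks

The input layer $0$ and the hidden layers $1,\dots,L$ each have $n$ nodes. Layer $L+1$ is a single output node $o$. The edge $e=(u\to v)$ has weight $W_e=W_{vu}$. We write $W_r$ for the matrix entering layer $r$ and $W_v$ for the row entering node $v$. For an input node, $h_u=x_u$. Otherwise,
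$$z_v=\sum_uW_{vu}h_u,\qquad h_v=(z_v)_+,\qquad f_W=z_o .$$
The *gate* of a hidden node is $s_v(x)=\mathbb I(z_v(x)>0)$. Let $V_p$ be the product of the weights along a path $p$ from the input node $p_0$ to the output. Then
$$f_W(x)=\sum_pV_p\,x_{p_0}\prod_{v\in p\text{ hidden}}s_v(x).\tag{1}$$

For a direction $A$ in weight space, a dot denotes the derivative in that direction with the gates held fixed. The *rescaling directions* are
$$A_{vu}=(\alpha_u-\alpha_v)W_{vu},$$
where $\alpha$ vanishes on the inputs and the output. They satisfy $\dot V_p=0$ for all $p$. Two directions are *equivalent* if they differ by a rescaling direction. When all weights are nonzero, the equivalence classes form the tangent space of the quotient, which has dimension
$$D=Ln^2+n-Ln.$$
For this architecture, the *skeleton paths* are the $D$ paths whose node index changes at most once in layers $0,\dots,L$.

### 2.2 Related Works

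Path-SGD (Neyshabur et al. (2015)) approximates steepest descent in the metric of path values. Quotient SGD uses skeleton path values as coordinates. Lebeurrier et al. (2026) choose a rescaling that imitates descent in path space without a large pseudo-inverse. These works do not estimate the Fisher spectrum in the resulting geometry.

Another line of work asks when the function determines the parameters (Rolnick & Kording (2020); Stock & Gribonval (2023); Grigsby et al. (2023)). Grillo & Montúfar (2026) prove that networks with biases and widths at least two have an open set of identifiable parameters. We borrow from this literature the idea of reading weights from the bending of activation boundaries. Our task is to do so in $L^2$ without losing a power of the width.

Local strong convexity is known for one hidden layer (Zhong et al. (2017); Safran et al. (2021)). Fisher spectra for one hidden layer were studied by Pennington & Worah (2018) and Takeishi et al. (2021). For deep random networks, Karakida et al. (2019) compute the mean, variance and maximum of the eigenvalues, and Amari et al. (2019) derive an approximate unit-wise block structure. Neither controls the small eigenvalues. Lower bounds for the tangent kernel (Bombari et al. (2022)) concern fewer samples than parameters, where the empirical Fisher matrix has a large kernel.

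Several of our tools come from elsewhere. The mixture of product measures in Appendix A.3 is a Hubbard–Stratonovich decomposition, as used by Bauerschmidt & Bodineau (2019). Lemma A.3 uses concentration of the logarithm of a smoothed marginal, in the manner of Klartag (2007). The horizontal directions of Section 4.1 are analogous to the gauge condition for tensor networks (Haegeman et al. (2011)). Luther & Seung (2019) observed that the means of random ReLU nodes increasingly dominate their fluctuations with depth.

## 3 Spectrum in the Quotient Space

### 3.1 Definition of the Spectrum

**Definition 3.1** *For a random input $X$, the Fisher form and the path metric are*
$$F(A)=\mathbb E\,\dot f(X)^2,\qquad \|A\|_P^2=\sum_p\dot V_p^2 .$$
*The quotient spectrum $\lambda_1\le\dots\le\lambda_D$ consists of the eigenvalues of $F$ relative to $\|\cdot\|_P^2$ on the tangent space of the quotient.*

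The spectrum is invariant under positive rescaling. The form $F$ is the Gauss–Newton form of the square loss for any labels. For almost every $W$ in the model below, it is also the Hessian of $w\mapsto\frac12\mathbb E(f_w-f_W)^2$ at $W$.

Set $\varphi_u=1$ for inputs and $\beta_o=1$, and define
$$\varphi_v=\sum_uW_{vu}^2\varphi_u,\qquad \beta_u=\sum_vW_{vu}^2\beta_v,\qquad \gamma_{u\to v}=\varphi_u\beta_v .$$
Thus $\gamma_e$ is the diagonal entry of the path metric at the edge $e$.

**Assumption 3.2** *Fix $L\ge1$ and $K,\sigma,\tau_0>0$.*

1. *The weights are $W_r=M_r+\sigma G_r/\sqrt n$, where the $G_r$ have independent standard Gaussian entries. The $M_r$ are deterministic, $\|M_r\|_{\rm op}\le K$, and the entries of $M_{L+1}$ are at most $K/\sqrt n$ in absolute value.*
2. *The input is $X=X_0+\tau_0Z$, where $Z\sim N(0,I_n)$ and $X_0$ has any distribution with $|X_0|\le K\sqrt n$. The variables $X_0,Z,G_1,\dots,G_{L+1}$ are independent.*

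The matrices $M_r$ may depend on the distribution of $X_0$. For example, they may have been trained on it.

Throughout, $n\to\infty$ and
$$\ell=\log n,\qquad\delta=\ell^{-3}.$$
Positive constants $c,C$ depend only on $L,K,\sigma,\tau_0$ and may change from line to line. A quantity is *negligible* if it is smaller than every fixed power of $1/n$, and $\varepsilon_n$ denotes such a quantity.

### 3.2 An Edgewise Lower Bound

Let $\chi_v(x)=\mathbb I(|z_v(x)|\le\delta)$ for hidden nodes, and let $\chi_v=1$ for the inputs and the output. The *switching probability* of $e=(u\to v)$ is
$$q_e=\mathbb E\,\chi_u(X)\chi_v(X),$$
with the weights held fixed. It depends only on forward passes.

**Theorem 3.3** *Under Assumption 3.2, the following holds with probability $1-o(1)$ over the weights. There is a linear choice of a representative $\bar A$ in each equivalence class such that, for every direction $A$,*
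$$F(A)\ \ge\ \ell^{-C}\sum_eq_e\,\gamma_e\,\bar A_e^2\ -\ \varepsilon_n\|A\|_P^2 .\tag{2}$$

The proof has three parts. After suitable conditioning, the pre-activations that are near zero can be treated as exactly independent. Each path in (1) meets only $L$ gates, so $\dot f$ has degree at most $L+1$ in these variables. The variance of such a function controls the sum of its squared jumps with no loss in $n$.

The jumps then show that $A$ is close to a rescaling direction on the subnetwork of nodes that are near their thresholds. Finally, the subnetworks of two independent inputs overlap, which forces these local rescalings to agree.

Let $q_{(1)}\le q_{(2)}\le\cdots$ be the ordered switching probabilities.

**Corollary 3.4** *On the event of Theorem 3.3,*
$$\lambda_k\ge\ell^{-C}q_{(k)}-\varepsilon_n\qquad(1\le k\le D).$$

This yields a quantitative form of the dimension count, with no further assumption on the network or the data.

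**Theorem 3.5** *Under Assumption 3.2, fix any $\theta>0$. With probability $1-o(1)$, all but $\theta D$ of the eigenvalues lie in $[\ell^{-C},\ell]$, where $C$ does not depend on $\theta$.*

### 3.3 The Power Law for Random Networks

Let the weights be independent $N(0,2/n)$ variables (He et al. (2015)), and let $X\sim N(0,I_n)$. Using the arc-cosine map (Cho & Saul (2009)), define
$$\rho_1=0,\qquad \rho_{r+1}=\frac{\sqrt{1-\rho_r^2}+(\pi-\arccos\rho_r)\rho_r}{\pi},\qquad \kappa_r=\frac{\rho_r}{1-\rho_r}.$$
The sequence $\kappa_r$ is increasing and begins $0,\ 0.47,\ 0.98,\ 1.53,\ 2.13$. The known asymptotic $1-\rho_r\sim9\pi^2/(2r^2)$ (Hayou et al. (2019)) gives $\kappa_r\sim2r^2/(9\pi^2)$. Put
$$\Lambda_k=\begin{cases}n^{-\kappa_L}(k/n)^{\kappa_{L-1}},&k\le n,\\[2pt] (k/n^2)^{\kappa_L},&k\ge n.\end{cases}$$

**Theorem 3.6** *Fix $L\ge2$, with He-distributed weights and standard Gaussian inputs. With probability $1-o(1)$,*
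$$\ell^{-C}\Lambda_k\ \le\ \lambda_k\ \le\ \ell^{C}\Lambda_k\qquad\text{for all }1\le k\le(1-1/\ell)D .$$
*The lower bound holds for all $k\le D$, and $\sum_k\lambda_k\le Cn^2$. In particular,*
$$\lambda_1=n^{-\kappa_L-\kappa_{L-1}+o(1)}.$$

The two regimes come from different edges. The first $n$ eigenvalues are matched by edges entering the few least active nodes of the last hidden layer. The later ones are matched by edges entering larger and larger sets of rarely active nodes.

## 4 Algorithm: SGD in the Path Metric

### 4.1 The Exact Path Gradient

Call $A$ *horizontal* if $\sum_u\varphi_uW_{vu}A_{vu}=0$ at every hidden node $v$.

**Proposition 4.1** *Suppose that all weights are nonzero. Every direction is equivalent to a unique horizontal direction $A$, and this direction satisfies $\|A\|_P^2=\sum_e\gamma_eA_e^2$. If a rescaling-invariant function has Euclidean gradient $g$, then its gradient in the path metric is represented by*
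$$B_{vu}=\frac{g_{vu}}{\beta_v\varphi_u}-\mathbb I(v\ne o)\,\frac{\langle g_v,W_v\rangle}{\beta_v\varphi_v}\,W_{vu}.\tag{3}$$
*Moreover, $\|B\|_P^2\le\sum_eg_e^2/\gamma_e$.*

The first term of (3) is the Path-SGD direction. The second term makes it exact, and the total cost is linear in the number of weights.

**Algorithm 1** (SGD in the path metric). At each step:

1. Draw an example $(x,y)$ and compute the gradient $g$ of $\frac12(f_w(x)-y)^2$.
2. Compute $\varphi$ and $\beta$ at the current weights $w$.
3. Form $B$ by (3) and set $w\leftarrow w-\eta B$.

### 4.2 Convergence near the Target

Let $W$ be as in Theorem 3.6. Use independent inputs that are uniform on the sphere of radius $\sqrt n$, with labels $f_W(x)$. By homogeneity, these inputs have the same Fisher form as Gaussian inputs.

Start Algorithm 1 at $W+\epsilon A_0$, where $A_0$ is uniform on the unit sphere of the horizontal space in the path metric. For the iterates $w_t$, define
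$$\operatorname{err}(t)=\lim_{\epsilon\to0}\epsilon^{-2}\,\mathbb E\sum_p\big(V_p(w_t)-V_p(W)\big)^2 .$$

**Theorem 4.2** *Fix $L\ge2$. With probability $1-o(1)$ over $W$, the following holds for every $0<\eta\le cn^{-2}$, where $T=\eta t$.*

1. *If $1\le T\le\ell^{-C}n^{\kappa_L}$, then*
$$\ell^{-C}T^{-1/\kappa_L}\le\operatorname{err}(t)\le\ell^CT^{-1/\kappa_L}.$$
2. *For all $t$, we have $\operatorname{err}(t)\le\exp(-\ell^{-C}n^{-\kappa_L-\kappa_{L-1}}T)$. If $T\le\ell^{-C}n^{\kappa_L+\kappa_{L-1}}$, then $\operatorname{err}(t)\ge1/(2D)$.*

### 4.3 Skeleton Coordinates

The skeleton coordinates of Quotient SGD do not remove the dependence on depth.

**Corollary 4.3** *In the setting of Theorem 3.6, with probability $1-o(1)$, the condition number of the Hessian at $W$ in skeleton path coordinates lies between*
$$n^{\kappa_L+\kappa_{L-1}-22}\quad\text{and}\quad n^{\kappa_L+\kappa_{L-1}+22}.$$

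The constant $22$ is crude, but it does not depend on $L$.

## 5 Conclusion

For wide smoothed networks of fixed depth, the curvature left in the quotient space is bounded below by the switching probabilities of individual edges. For He-distributed networks with Gaussian inputs, this identifies the lower spectrum up to logarithms. Passing to the quotient makes the target nondegenerate, while rarely active nodes keep it polynomially ill conditioned.

We do not treat growing depth, vanishing smoothing or the individual top eigenvalues. The convergence law is a small-error limit and does not describe training from a distant initialization.

## References

S. Amari, R. Karakida, M. Oizumi. Fisher information and natural gradient learning in random deep networks. *AISTATS*, 2019.

Anonymous. Optimization of ReLU neural networks using quotient stochastic gradient descent. Manuscript under double-blind review.

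R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

J. Haegeman et al. Time-dependent variational principle for quantum lattices. *Phys. Rev. Lett.*, 2011.

S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

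R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. *AISTATS*, 2019.

B. Klartag. Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.*, 2007.

A. Lebeurrier, T. Vayer, R. Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. arXiv:2602.19799, 2026.

K. Luther, H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

Q. Meng et al. G-SGD: optimizing ReLU neural networks in its positively scale-invariant space. arXiv:1802.03713, 2018.

B. Neyshabur, R. Salakhutdinov, N. Srebro. Path-SGD: path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

J. Pennington, P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. *NeurIPS*, 2018.

D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

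I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.

P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.*, 2023.

Y. Takeishi, M. Iida, J. Takeuchi. Approximate spectral decomposition of Fisher information matrix for simple ReLU networks. arXiv:2111.15256, 2021.

K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.

## Appendix

We write *w.o.p.* (with overwhelming probability) when the failure probability is negligible. If an event holds w.o.p. jointly in two random objects, then by Markov's inequality its conditional failure probability given the first object is negligible w.o.p. We use this repeatedly. The Euclidean norm of a direction is $|A|$.

### A.1 Proof of Proposition 4.1

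Adding a rescaling direction changes the horizontal constraint at $v$ by
$$\sum_u\varphi_uW_{vu}^2\alpha_u-\varphi_v\alpha_v.$$
The constraints therefore determine $\alpha$ uniquely, layer by layer.

Expand $\sum_p\dot V_p^2$ by the product rule. The diagonal terms sum to $\sum_e\gamma_eA_e^2$. In a cross term, the earlier differentiated edge enters a hidden node $v$. Summing over the part of the path before $v$ produces the factor $\sum_u\varphi_uW_{vu}A_{vu}$, which vanishes for horizontal $A$.

Formula (3) is the orthogonal projection of $(g_e/\gamma_e)_e$ onto the horizontal space, for the inner product with weights $\gamma_e$. Hence $\langle B,A\rangle_P=\langle g,A\rangle$ for horizontal $A$, and the norm bound holds. Both sides of this identity vanish on rescaling directions, so it holds for all $A$. ∎

Each path has exactly one edge in each weight matrix. Therefore, for every $A$,
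$$\|A\|_P^2\le(L+1)\sum_e\gamma_eA_e^2,\tag{4}$$
and $\|A\|_P^2=\sum_e\gamma_eA_e^2$ if $A$ is supported on one weight matrix.

### A.2 Properties of Smoothed Networks

A *pattern* $s$ assigns a value in $\{0,1\}$ to each hidden gate. We put $s=1$ at the inputs and the output. Let $N_u$ be the $u$-th standard basis vector for an input $u$, let $b_o=1$, and define
$$N_v(s)=\sum_uW_{vu}s_uN_u(s),\qquad b_u(s)=\sum_vW_{vu}s_vb_v(s).$$
The vector $N_v$ depends only on gates in layers below $v$. The number $b_v$ depends only on gates in layers above $v$. At the pattern $s(x)$,
$$z_v=\langle N_v,x\rangle,\qquad \dot f=\langle\dot N_o,x\rangle,\qquad \partial_{u\to v}f=s_vb_vh_u.$$

**Lemma A.1** *Under Assumption 3.2, let $X,\tilde X$ be independent inputs. The following hold w.o.p.*

*(a) We have $\|W_r\|_{\rm op}\le C$ and $|W_{ou}|\le\ell/\sqrt n$. For every $\theta\in[\delta^3,1]$, each row of $W_1,\dots,W_{L+1}$ and each column of $W_1,\dots,W_L$ has at most $C\theta n$ entries of absolute value below $\theta/\sqrt n$.*

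*(b) Every hidden layer has at least $c\delta^2n$ nodes with $\chi_v(X)=\chi_v(\tilde X)=1$.*

*(c) Let $S'$ be the set of hidden nodes with $|z_v(X)|\le2/\ell$. For all real coefficients $(a_v)_{v\in S'}$,*
$$\Big|\sum_{v\in S'}a_vN_v(s(X))\Big|\ge c|a|.$$

*Proof.* Part (a) follows from standard Gaussian norm bounds and Chernoff's bound at dyadic values of $\theta$, since each $\sqrt nW_e$ has density at most $C$.

Both inputs have norm between $c\sqrt n$ and $C\sqrt n$ w.o.p. Condition on them and reveal the layers in order. If $\Pi$ is the projection onto a plane determined by the earlier layers, then $\sum_v|\Pi M_v|^2\le2K^2$ in the next layer. This gives:

> (∗) For at least half of the nodes $v$, the independent vectors $\sqrt n\,\Pi W_v$ have densities bounded below on every fixed ball of the plane centered at zero.

Choose a plane containing the previous activation vectors $h$ and $\tilde h$, which have norm at most $C\sqrt n$. For the nodes in (∗), the event $|\sqrt n\,\Pi W_v|\le c\delta$ has probability at least $c\delta^2$. Chernoff's bound proves (b).

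By (∗) and induction, every hidden layer has at least $cn$ nodes with $z_v(X)\ge1$. Its activation vector therefore has norm at least $c\sqrt n$. Each pre-activation in the next layer then has conditional density at most $C$. Consequently $|S'|\le Cn/\ell$ w.o.p.

Condition on a forward pass with these properties. Then $W_r$ is a deterministic matrix plus $\sigma G_r'\Pi_r/\sqrt n$. Here the $G'_r$ are independent standard Gaussian matrices, and $\Pi_r$ projects orthogonally to the activation vector of layer $r-1$.

Fix a unit vector $a$ supported on $S'$, with layer components $a^r$ and $a^0=0$. Let $s^r$ be the gate vector of layer $r$, and put
$$y^L=a^L,\qquad y^{r-1}=a^{r-1}+\operatorname{diag}(s^{r-1})W_r^\top y^r .$$
Then $y^0=\sum_va_vN_v$. Given the matrices above layer $r$, the vector $y^{r-1}$ is Gaussian. Its covariance has at least $cn-1$ eigenvalues equal to $\sigma^2|y^r|^2/n$. Hence $|y^{r-1}|\ge c|y^r|$ with probability at least $1-e^{-cn}$, whatever its mean.

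On these events and (a), every $|y^r|$, and hence every $|a^r|$, is at most $C|y^0|$. The map $a\mapsto y^0$ has norm at most $C$. A net of sufficiently small constant mesh has $C^{|S'|}=e^{o(n)}$ points, so a union bound proves (c). ∎

Part (a), used also with a small constant $\theta$, gives the following bounds:

- $c\le\varphi_v\le C$ for all nodes;
- $\beta_v\le C\ell^2/n$ for hidden nodes;
- $\beta_v\ge c/n$ in layers $1,\dots,L-1$.

In layer $L$ we have $b_v^2=\beta_v$, and in every layer $\sum_vb_v^2\le C$. Thus
$$\sum_e\frac{(\partial_ef(x))^2}{\gamma_e}\le Cn|x|^2,\qquad\text{and so}\qquad\sum_k\lambda_k\le Cn^2\tag{5}$$
by Proposition 4.1.

With probability $1-O(n^{-1/2})$, all output weights have absolute value at least $n^{-2}$. In that case,
$$|A|^2\le Cn^4\|A\|_P^2\qquad\text{for horizontal }A.\tag{6}$$
In Sections A.3 and A.4 we fix weights for which (a) and (6) hold, and for which (b) and (c) fail with negligible conditional probability. Such weights have probability $1-o(1)$.

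### A.3 Making the Gates Independent

Let $\tau=\ell^{-2}$, so that $\delta=\tau/\ell$. Split the input noise to write $X=x_0+\tau g$, where $g$ is standard Gaussian and independent of $x_0$. Put
$$m_v=\mathbb E[z_v(X)\mid x_0],\qquad S=\{v\text{ hidden}:|m_v|\le1/\ell\}.$$
Let $\Sigma$ be the set of patterns with $s_v=\mathbb I(m_v>0)$ for all hidden $v\notin S$.

Each $z_v$ is $C$-Lipschitz. Gaussian concentration gives, w.o.p.,
$$|z_v(X)-m_v|\le1/(2\ell)\qquad\text{for all hidden }v.\tag{7}$$
On this event, $s(X)\in\Sigma$, $S\subset S'$, and $\chi_v(X)=0$ for hidden $v\notin S$.

For $s\in\Sigma$, let $J(s)$ be the matrix with rows $N_v(s)$, $v\in S$. Let $J$ be its value when all gates in $S$ are zero. Splitting each path at its last interior node in $S$ gives
$$J(s)=J+\Gamma\operatorname{diag}(s_S)J(s).$$
Here $\Gamma_{vu}$ sums the weight products of the paths from $u$ to $v$ whose interior nodes are active and outside $S$.

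The matrix $\Gamma$ is strictly triangular by layers and has norm at most $C$. So $I-\Gamma\operatorname{diag}(s_S)$ and its inverse have norm at most $C$. By Lemma A.1(c) and (7), w.o.p.,
$$c|a|\le|J(s)^\top a|\le C|a|\qquad\text{for all }s\in\Sigma\text{ and }a\in\mathbb R^S.\tag{8}$$
This event depends only on $x_0$, and we restrict to it.

Let the columns of $O$ be an orthonormal basis of $\ker J$. Define coordinates $t=(t_S,t_\perp)\in\mathbb R^n$ by
$$t_S=JX/\tau+\Gamma(t_S)_+,\qquad t_\perp=O^\top X/\tau.$$
The first system is triangular and has a unique solution. With $J^\dagger=J^\top(JJ^\top)^{-1}$,
$$X/\tau=J^\dagger\big(t_S-\Gamma(t_S)_+\big)+Ot_\perp.\tag{9}$$

Let $\hat s\in\Sigma$ have $\hat s_v=\mathbb I(t_v>0)$ on $S$. Then $\tau t_S=J(\hat s)X$. For each fixed value of $\hat s$, equation (9) has the form
$$X=\tau Ht,\qquad\|H\|_{\rm op},\ \|H^{-1}\|_{\rm op}\le C.\tag{10}$$

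Put $I_0=[-1/\ell,1/\ell]$. For hidden nodes let $\hat\chi_v=\mathbb I(v\in S,\ t_v\in I_0)$, and for the other nodes let $\hat\chi_v=1$. On (7), the vector $z_S(X)/\tau$ solves the system defining $t_S$. Hence, w.o.p.,
$$\hat s=s(X),\qquad\hat\chi=\chi(X),\qquad\|t_S\|_\infty\le2\ell.\tag{11}$$

**Lemma A.2** *On an enlarged probability space there is a $\sigma$-field $\mathcal F$ containing the information in $x_0$, with the following properties. Put $\omega_v=\mathbb E[\hat\chi_v\mid\mathcal F]$. On an $\mathcal F$-measurable event of overwhelming probability, (8) holds and, conditionally on $\mathcal F$:*

*(i) The $n$ coordinates of $t$ are independent, and those of $t_\perp$ have variance one.*

*(ii) For $v\in S$, the variance of $t_v$ given its sign is at least $c\ell^{-2}$. Its density on $I_0$ lies between $c\ell\omega_v$ and $C\ell\omega_v$.*

*(iii) In each hidden layer, $\sum_v\omega_v\ge c\delta^2n$.*

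*Proof.* Given $x_0$, the vector $t_\perp$ is Gaussian with identity covariance and is independent of $t_S$. Define
$$\Phi=\binom{t_S}{(t_S)_+},\qquad T=J^\dagger\,(I\;\;-\Gamma),\qquad y_0=J^\dagger Jx_0/\tau .$$
Then $T\Phi-y_0=J^\dagger Jg$. The map $t_S\mapsto t_S-\Gamma(t_S)_+$ is a bijection with Jacobian one. So $t_S$ has density proportional to $\exp(-|T\Phi-y_0|^2/2)$.

Choose a constant $K_1\ge\max(1,\|T\|_{\rm op}^2)$ and put $U=(K_1I-T^\top T)^{1/2}$. Observe
$$Y=U\Phi+g',$$
where $g'$ is an independent standard Gaussian vector. Let $\mathcal F$ be generated by $x_0$ and $Y$. By Bayes' rule, the conditional density of $t_S$ is proportional to
$$\exp\Big(-\frac{K_1}2|\Phi-\zeta|^2\Big),\qquad\zeta=\frac{T^\top y_0+UY}{K_1}.$$
This is a product density, which proves (i).

Given $x_0$, the vector $\zeta-\Phi=(Ug'-T^\top g)/K_1$ has law $N(0,I/K_1)$. By (11), $\|\zeta\|_\infty\le3\ell$ w.o.p. The density of $t_v$ is then proportional to
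$$\exp\Big(-\frac{K_1}2\big[(y-\zeta')^2+(y_+-\zeta'')^2\big]\Big),\qquad|\zeta'|,|\zeta''|\le3\ell.$$
Its logarithm is $C\ell$-Lipschitz on $[-4\ell,4\ell]$, which gives the assertion on $I_0$.

On either half-line, the maximum of the density is attained in $[-3\ell,3\ell]$. The density stays within a constant factor of this maximum on an adjacent interval of length $1/\ell$ in that half-line. So the density conditioned on the sign is at most $C\ell$, and its variance is at least $c\ell^{-2}$. This proves (ii).

By Lemma A.1(b) and (11), each hidden layer has $\sum_v\hat\chi_v\ge c\delta^2n$ w.o.p. The conditional probability of this event is at least $1/2$ w.o.p., which proves (iii). ∎

If $\psi$ is affine on each half-line and has a jump $j$ at zero, then
$$\operatorname{Var}(\psi(t_v)\mid\mathcal F)\ge c\,\omega_vj^2.\tag{12}$$
Indeed, $\int_0^a(y_1+y_2y)^2\,dy\ge ay_1^2/4$. Apply this on both halves of $I_0$ to $\psi$ minus its mean, and use (ii).

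### A.4 Proof of Theorem 3.3

Take $A$ horizontal. For a hidden node and a pattern, define
$$\alpha_v=\langle\dot N_v,N_v\rangle/|N_v|^2$$
if $|N_v|\ge1/n$, and $\alpha_v=0$ otherwise. Put $\alpha=0$ at the inputs and the output. Define
$$R_v=\dot N_v-\alpha_vN_v,\qquad E_{vu}=A_{vu}+(\alpha_u-\alpha_v)W_{vu}.$$
All these quantities are linear in $A$ and bounded by $Cn|A|$. By (8), $R_v\perp N_v$ whenever $v\in S$ and the pattern lies in $\Sigma$.

In Steps 1 and 2 we condition on $\mathcal F$, on the event of Lemma A.2, and evaluate everything at $\hat s$. Write
$$\hat G=\langle\dot N_o(\hat s),X\rangle,\qquad Q=\mathbb E[\hat G^2\mid\mathcal F].$$

**Step 1: the activation boundaries move little.** We show that
$$\sum_{v\in S\cup\{o\}}\beta_v\,\omega_v\,\mathbb E|R_v|^2\le\ell^CQ.\tag{13}$$

By (9), $X$ is a sum of functions of single coordinates of $t$. By the path expansion, $\hat G$ is therefore a sum of functions of at most $L+1$ coordinates each.

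Write the orthogonal decomposition of Efron & Stein (1981) as $\hat G=\sum_{\mathcal I}\hat G_{\mathcal I}$, indexed by sets of coordinates. Only sets with $|\mathcal I|\le L+1$ occur. If $\operatorname{Var}_v$ denotes variance in $t_v$ alone, then $\mathbb E\operatorname{Var}_v\hat G=\sum_{\mathcal I\ni v}\mathbb E\hat G_{\mathcal I}^2$. Hence
$$\sum_{v\in S}\mathbb E\operatorname{Var}_v\hat G\le(L+1)Q.\tag{14}$$

Fix all coordinates except $t_v$, and let $X^v$ be the point with $t_v=0$. The function $\hat G$ is affine on each half-line. Turning on the gate $v$ adds $b_vN_v$ to $N_o$. Since $\langle N_v,X^v\rangle=0$, the jump of $\hat G$ is
$$\langle\dot b_vN_v+b_v\dot N_v,X^v\rangle=b_v\langle R_v,X^v\rangle .$$

Condition on the other gates, and take $H$ from (10) with either value of the gate $v$. The $v$-th coordinate of $H^{-1}R_v$ is $\langle N_v,R_v\rangle=0$. Therefore
$$|R_v|^2=\langle H^\top R_v,H^{-1}R_v\rangle\le C|R_v|\Big(\sum_{j\ne v}(H^\top R_v)_j^2\Big)^{1/2}.$$
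By Lemma A.2(i) and (ii), the conditional variance of $\langle R_v,X^v\rangle$ is at least $c\tau^2\ell^{-2}|R_v|^2=c\delta^2|R_v|^2$.

The variables $b_v$ and $R_v$ depend on disjoint layers, so they are independent. Combining (12) and (14) gives
$$\sum_{v\in S}\omega_v\,\mathbb Eb_v^2\;\mathbb E|R_v|^2\le C\delta^{-2}Q.$$
Conditioning $\hat G=\tau\langle H^\top R_o,t\rangle$ on all gates gives $\mathbb E|R_o|^2\le C\delta^{-2}Q$ in the same way.

It remains to show $\mathbb Eb_u^2\ge\ell^{-C}\beta_u$ for hidden $u$. In layer $L$ we have $b_u^2=\beta_u$. In a lower layer, take the variance over the gates of the next layer. By (12),
$$\mathbb Eb_u^2\ge\sum_vW_{vu}^2\operatorname{Var}(\hat s_v)\,\mathbb Eb_v^2\ge c\sum_v\omega_vW_{vu}^2\,\mathbb Eb_v^2 .$$
Suppose that $\mathbb Eb_v^2\ge\ell^{-C}/n$ for all but $C\delta^3n$ nodes of the next layer. Lemma A.1(a) gives this in layer $L$. Discard the exceptional nodes and the at most $C\delta^3n$ nodes with $|W_{vu}|<\delta^3/\sqrt n$. The remaining $\omega_v$ still sum to at least $c\delta^2n$.

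Thus $\mathbb Eb_u^2\ge\ell^{-C}/n$ for every $u$ in the current layer, and the induction continues downward. Since $\beta_u\le C\ell^2/n$, (13) follows.

**Step 2: the direction is locally close to a rescaling.** We show that
$$\sum_{u\to v}\beta_v\,\mathbb E[\hat\chi_u\hat\chi_vE_{vu}^2]\le\ell^CQ.\tag{15}$$

For $v$ in layer one, $\sum_uE_{vu}^2=|R_v|^2$, so these terms are covered by (13).

Now let $v\in S\cup\{o\}$ lie in layer $r+1\ge2$. For each $u\in S$ in layer $r$ with $t_u\in I_0$, independently resample $t_u$ from its law conditioned on $I_0$. Leave the other coordinates unchanged, and denote the new quantities by primes. Then $t'$ has the same law as $t$.

The differences $d_u=\hat s_u-\hat s'_u$ are independent of one another and of the lower layers. By Lemma A.2(ii),
$$\mathbb Ed_u=0,\qquad\mathbb Ed_u^2\le\omega_u,\qquad\mathbb E[d_u^2\mid t]\ge c\hat\chi_u .$$

We have $N_v-N_v'=\sum_ud_uW_{vu}N_u$. Differentiating in the direction $A$ and rearranging gives
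$$R_v-R_v'-\sum_ud_uW_{vu}R_u=\sum_ud_uE_{vu}N_u-(\alpha_v-\alpha_v')N_v'.$$
The last term vanishes when $v=o$. The vectors with nonzero coefficients on the right are distinct rows of $J(\hat s')$. By (8), the squared norm of the right side is at least $c\sum_ud_u^2E_{vu}^2$. Taking expectations,
$$\sum_u\mathbb E[\hat\chi_uE_{vu}^2]\le C\,\mathbb E|R_v|^2+C\sum_u\omega_uW_{vu}^2\,\mathbb E|R_u|^2.$$
The variable $\hat\chi_v$ is independent of $\hat\chi_uE_{vu}^2$. Multiply by $\beta_v\omega_v$ and sum over $v$. Since $\sum_v\beta_vW_{vu}^2=\beta_u$, (13) gives (15).

We now remove the conditioning. By (11), the hatted quantities equal the true ones outside a negligible event. On that event we use $|\hat G|\le C|A||X|$ and $|E_{vu}|\le Cn|A|$. From here on, all quantities are evaluated at the true pattern $s(X)$. We obtain
$$\mathcal E:=\sum_{u\to v}\beta_v\,\mathbb E[\chi_u\chi_vE_{vu}^2]\le\ell^CF(A)+\varepsilon_n|A|^2.\tag{16}$$

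**Step 3: the local rescalings agree.** Let $q_v=\mathbb E\chi_v$. It is positive because $X$ has a positive density and $z_v(0)=0$. Put
$$\bar\alpha_v=\mathbb E[\chi_v\alpha_v]/q_v,\qquad\Delta_v=\mathbb E[\chi_v(\alpha_v-\bar\alpha_v)^2].$$
Both vanish at the inputs and the output.

Use tildes for an independent input. For hidden $v$, Lemma A.1(a) and (b) give $\sum_u\chi_u\tilde\chi_uW_{vu}^2\ge\ell^{-C}$ w.o.p. We also have
$$W_{vu}(\alpha_v-\tilde\alpha_v)=\tilde E_{vu}-E_{vu}+W_{vu}(\alpha_u-\tilde\alpha_u).$$
Square this identity and sum over the nodes with $\chi_u\tilde\chi_u=1$. W.o.p.,
$$(\alpha_v-\tilde\alpha_v)^2\le\ell^C(Z_v+\tilde Z_v),\qquad Z_v=\sum_u\chi_u\big(E_{vu}^2+W_{vu}^2(\alpha_u-\bar\alpha_u)^2\big).$$
Since $2q_v\Delta_v=\mathbb E[\chi_v\tilde\chi_v(\alpha_v-\tilde\alpha_v)^2]$, it follows that
$$q_v\Delta_v\le\ell^Cq_v\,\mathbb E[\chi_vZ_v]+\varepsilon_n|A|^2.$$

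If $q_v\ge\sqrt{\varepsilon_n}$, divide by $q_v$. Otherwise use $\Delta_v\le Cn^2q_v|A|^2$. In both cases $\Delta_v\le\ell^C\mathbb E[\chi_vZ_v]+\varepsilon_n|A|^2$, with a new negligible $\varepsilon_n$. Hence
$$\sum_{v\in\text{layer }r}\beta_v\Delta_v\le\ell^C\Big(\mathcal E+\sum_{u\in\text{layer }r-1}\beta_u\Delta_u\Big)+\varepsilon_n|A|^2 .$$
Induction over the layers gives $\sum_v\beta_v\Delta_v\le\ell^C\mathcal E+\varepsilon_n|A|^2$.

Define
$$\bar A_{vu}=A_{vu}+(\bar\alpha_u-\bar\alpha_v)W_{vu}.$$
This direction is equivalent to $A$ and depends linearly on $A$. For every input,
$$\bar A_{vu}=E_{vu}-(\alpha_u-\bar\alpha_u)W_{vu}+(\alpha_v-\bar\alpha_v)W_{vu}.$$
Square, multiply by $\beta_v\chi_u\chi_v$, take expectations and sum over the edges:
$$\sum_{u\to v}\beta_v\,q_{u\to v}\,\bar A_{vu}^2\le3\mathcal E+C\sum_v\beta_v\Delta_v .$$
Together with (16), (6) and $\varphi_u\le C$, this proves (2). ∎

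**Proof of Corollary 3.4.** Every $k$-dimensional subspace of the tangent space contains a nonzero element whose representative $\bar A$ vanishes on the $k-1$ edges of smallest switching probability. By (2) and (4), this element has
$$F(A)\ge(\ell^{-C}q_{(k)}-\varepsilon_n)\|A\|_P^2.$$
The min–max principle finishes the proof. ∎

### A.5 Switching Probabilities and Proof of Theorem 3.5

The next lemma compares probabilities for a fixed row of weights with their averages over that row. It remains accurate for polynomially rare events.

**Lemma A.3** *Fix $C_0>0$. Let $X\sim N(x,\tau_0^2I)$, and let $h=h(X)\in\mathbb R^n$ be $C$-Lipschitz with mean $m$. Let $\mathcal B$ be an event determined by $X$, with probability at least $n^{-C_0}$. Let $w,w'\sim N(M_v,\sigma^2I/n)$ be independent of each other and of $X$. Put $\mu=\langle w,m\rangle$, and let $\bar P$ be the law of $\langle w',h-m\rangle$ given $\mathcal B$.*

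*W.o.p. over $w$, if $|\mu|\le\ell$, then*
$$\mathbb P_X(|\langle w,h\rangle|\le\delta\mid\mathcal B)\ge\tfrac12\bar P\big([-\mu-\delta/4,-\mu+\delta/4]\big)-n^{-C_0},$$
$$\mathbb P_X(\langle w,h\rangle>0\mid\mathcal B)\le2\bar P\big([-\mu-\delta,\infty)\big)+2n^{-C_0}.$$

*Proof.* For a fixed interval $I$, let $I^+$ be its $\delta/4$-neighborhood. Define
$$\psi(y)=\max\{n^{-C_0},e^{-\ell^5\operatorname{dist}(y,I)}\},\qquad\Psi(w)=\mathbb E_X[\psi(\langle w,h-m\rangle)\mid\mathcal B].$$
Then $\mathbb I_I\le\psi\le\mathbb I_{I^+}+n^{-C_0}$.

The slope of $\log\Psi$ along a unit vector $a$ is at most $\ell^5\,\mathbb E_*|\langle a,h-m\rangle|$. Here $\mathbb E_*$ refers to the law of $X$ reweighted by $\psi\,\mathbb I_{\mathcal B}$, whose relative density is at most $n^{2C_0}$. The variable $\langle a,h-m\rangle$ is sub-Gaussian by Gaussian concentration, so this expectation is $O(\sqrt\ell)$. Thus $\log\Psi$ is $\ell^6$-Lipschitz.

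Gaussian concentration in $w$ shows that $\log\Psi$ is sub-Gaussian with variance parameter $O(\ell^{12}/n)$. Hence $\frac12\le\Psi/\mathbb E\Psi\le2$ w.o.p.

Take a union bound over the intervals whose endpoints lie in $(\delta/4)\mathbb Z\cap[-2\ell,2\ell]$ or equal $+\infty$. Rounding $[-\mu-\delta/4,-\mu+\delta/4]$ and $[-\mu,\infty)$ outward to such intervals gives the two claims. ∎

**Proof of Theorem 3.5.** First fix $X_0=x$. For independent $X,\tilde X\sim N(x,\tau_0^2I)$, we claim that $|h-\tilde h|\ge c\sqrt n$ w.o.p. in layers $0,\dots,L$. This holds at the input.

For the induction, assume by symmetry that $|h|\ge|\tilde h|$, and put $a=(h-\tilde h)/|h-\tilde h|$. Then $\langle a,h\rangle\ge|h-\tilde h|/2$. If the vector in (∗) lies in a small fixed ball around $a$, then $(z_v)_+-(\tilde z_v)_+\ge c$. This happens for at least $cn$ nodes w.o.p., which proves the claim.

For fixed weights, $|h-m|$ is a Lipschitz function of $X$ with mean at least $\frac12\mathbb E|h-\tilde h|$. So w.o.p.
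$$c\sqrt n\le|h-m|\le C\sqrt n.$$

Fix the layers below $r$, and an event $\mathcal B$ defined by them with probability at least $1/n$. Summing over layer $r$,
$$\sum_v\mathbb E[\langle M_v,h-m\rangle^2\mid\mathcal B]\le Cn,\qquad\sum_v\langle W_v,m\rangle^2\le Cn\quad\text{w.o.p.}$$
For all but $2\theta n$ nodes, both summands are at most $C/\theta$.

Given $X$, the variable $\langle w',h-m\rangle$ is Gaussian with mean $\langle M_v,h-m\rangle$. Outside a negligible event, its variance lies between $c$ and $C$. Lemma A.3 therefore gives $\mathbb P(\chi_v=1\mid\mathcal B)\ge c_\theta\delta$ for these nodes.

Apply this first with the whole space as $\mathcal B$. Then apply it with $\mathcal B=\{\chi_u=1\}$ for each nonexceptional $u$ in the preceding layer. W.o.p., all but $C\theta n^2$ edges have switching probability at least $c_\theta\delta^2$, given $X_0=x$.

Now average over $X_0$. An edge with $q_e<c_\theta\delta^2/2$ must be exceptional with probability at least $1/2$. So w.o.p. there are at most $C\theta n^2$ such edges. Corollary 3.4 gives the lower bound, since $c_\theta\ge1/\ell$ for large $n$. By (5), at most $Cn^2/\ell$ eigenvalues exceed $\ell$. Replacing $\theta$ by a small constant multiple finishes the proof. ∎

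### A.6 Proof of Theorem 3.6

Write $\kappa=\kappa_L$ and $\kappa'=\kappa_{L-1}$.

**Means and fluctuations.** Let $h,\tilde h$ be the activation vectors of layer $r-1$ at independent inputs. W.o.p.,
$$|h|^2/n=1+O(n^{-1/4}),\qquad\langle h,\tilde h\rangle/n=\rho_r+O(n^{-1/4}).$$
This follows by induction from Bernstein's inequality. For centered Gaussians of variance two and correlation $\rho_r$, we have $\mathbb Ez_+^2=1$ and $\mathbb Ez_+\tilde z_+=\rho_{r+1}$, and these expectations are locally Lipschitz in the covariance.

Let $m=\mathbb E_Xh$. Integrating over $\tilde X$, and then over $X$, shows that $\langle h,m\rangle/n$ and $|m|^2/n$ both equal $\rho_r+O(n^{-1/4})$. Thus, w.o.p.,
$$|h-m|^2/n=1-\rho_r+O(n^{-1/4}).\tag{17}$$

Given the earlier layers, the means $\mu_v=\mathbb E_Xz_v$ in layer $r$ have the form $\sqrt{2|m|^2/n}\,\xi_v$, with independent standard Gaussians $\xi_v$. In layer one the means vanish, and we take auxiliary Gaussians as the $\xi_v$. With probability $1-o(1)$, all $|\xi_v|\le\sqrt{2\ell}$. Define
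$$\nu_v=\exp(-\kappa_r\xi_v^2/2)\ \ge\ n^{-\kappa},$$
and put $\nu=1$ at the inputs and the output.

Apply Lemma A.3 with $C_0=2\kappa+1$. By (17), up to negligible mass, $\bar P$ is a mixture of centered Gaussians of variance $2(1-\rho_r)+O(n^{-1/4})$. Hence
$$\mathbb P(\chi_v=1\mid\mathcal B)\ge c\delta\nu_v,\qquad\mathbb P(z_v>0\mid\mathcal B)\le C\nu_v\quad\text{if }\xi_v\le0.$$
Take for $\mathcal B$ the whole space, the events $\{\chi_u=1\}$ and the events $\{z_u>0\}$. For every edge we get
$$q_{u\to v}\ge c\delta^2\nu_u\nu_v.\tag{18}$$
For every edge between hidden nodes with $\xi_u,\xi_v\le0$, we get
$$\mathbb P(z_u>0,\ z_v>0)\le C\nu_u\nu_v.\tag{19}$$
If $\mathbb P(z_u>0)<n^{-C_0}$, then the lemma does not apply, but (19) is immediate.

**Order statistics.** The two-sided Gaussian tail probabilities $U_v$ of the $|\xi_v|$ are independent uniform variables in each layer. They satisfy $U_v\le e^{-\xi_v^2/2}\le C\sqrt\ell\,U_v$.

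The probability that the $i$-th smallest $U_v$ is below $i/(\ell n)$ is at most $(e/\ell)^i$. Summing over $i$ and using Chernoff's bound for the other direction, we find that with probability $1-o(1)$, in each hidden layer $r$:

- for every $i$, the $i$-th smallest $\nu_v$ is at least $\ell^{-C}(i/n)^{\kappa_r}$;
- for every $i\le n/3$, there are $i$ nodes with $\xi_v\le0$ and $\nu_v\le\ell^C(i/n)^{\kappa_r}$.

**Lower bound.** Rank the nodes of each layer by $\nu$. Label an edge entering a hidden node by $(i,j)$, the ranks of its head and tail. Label an output edge by $(i,n)$, where $i$ is the rank of its tail. Each label is used at most $L+1$ times.

By (18) and the monotonicity of $\kappa_r$, an edge labeled $(i,j)$ has
$$q_e\ge\ell^{-C}(i/n)^\kappa(j/n)^{\kappa'}\ge\ell^{-C}\Lambda_{i\cdot j}.$$
At most $2\ell y$ labels have $i\cdot j\le y$. Also, extending $\Lambda$ to real arguments, $\Lambda_{k/a}\ge a^{-\kappa}\Lambda_k$ for $a\ge1$. Therefore $q_{(k)}\ge\ell^{-C}\Lambda_k$. Corollary 3.4 gives the lower bound, because $\Lambda_k\ge n^{-2\kappa}$ absorbs the negligible error.

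**Upper bound.** Suppose that $k\le n^2/32$. Put $i=\lceil8k/n\rceil$ and $j=\lceil2k/i\rceil$. Both are at most $n/3$, and
$$ij\ge2k,\qquad(i/n)^\kappa(j/n)^{\kappa'}\le C\Lambda_k.$$
Choose $i$ nodes in layer $L$ and $j$ nodes in layer $L-1$ as in the second bullet. Choose $2k$ edges between them.

For such an edge $e=(u\to v)$, the function $z_u$ is $C$-Lipschitz with nonpositive mean. Gaussian concentration and (19) give
$$\frac{\mathbb E(\partial_ef)^2}{\gamma_e}=\frac{\mathbb E[s_vh_u^2]}{\varphi_u}\le C\ell^2\nu_u\nu_v+\varepsilon_n\le\ell^C\Lambda_k.$$
The chosen edges lie in one weight matrix, so their coordinate directions are orthogonal in the path metric. The restriction of $F$ to their span has trace at most $2k\ell^C\Lambda_k$. Its $k$-th smallest eigenvalue, and hence $\lambda_k$, is at most $2\ell^C\Lambda_k$.

Finally, if $n^2/32<k\le(1-1/\ell)D$, then (5) gives $\lambda_k\le Cn^2/(D-k)\le C\ell$, while $\Lambda_k\ge c$. ∎

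### A.7 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** For almost every $W$ and almost every input, either all hidden pre-activations are nonzero or some hidden layer is strictly negative. In both cases $w\mapsto f_w(x)$ is smooth near $W$. For fixed $t$ and small $\epsilon$, the ratio $|w_t-W|/\epsilon$ is bounded uniformly in the examples.

Work in an orthonormal basis of the horizontal space, and let $g_j$ be the path gradient of $f$ at the $j$-th input. Linearizing the updates and using dominated convergence gives
$$\operatorname{err}(t)=\frac{\mathbb E\|\Pi_t\|_{\rm Fr}^2}{D},\qquad\Pi_t=(I-\eta g_tg_t^\top)\cdots(I-\eta g_1g_1^\top).$$
The matrix $\mathbb E\,g_jg_j^\top$ has eigenvalues $\lambda_k$. By (5) and Proposition 4.1, $\eta|g_j|^2\le1$, so $\Pi_t$ is a contraction.

Let $\mathcal N(\lambda)$ count the eigenvalues that are at most $\lambda$. Jensen's inequality gives
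$$D\operatorname{err}(t)\ge\sum_k(1-\eta\lambda_k)^{2t}\ge\tfrac12\,\mathcal N\big(1/(4T)\big).\tag{20}$$

For the other direction, put $y_t=D\operatorname{err}(t)$. Since $\Pi_t$ is a contraction, the eigenspaces counted by $\mathcal N(\lambda)$ carry at most $\mathcal N(\lambda)$ of its squared Frobenius norm. Hence
$$y_t-y_{t+1}\ge\eta\,\mathbb E|\Pi_t^\top g_{t+1}|^2\ge\eta\lambda\big(y_t-\mathcal N(\lambda)\big).$$
For $\eta\lambda\le1$, this yields
$$\operatorname{err}(t)\le\mathcal N(\lambda)/D+e^{-\lambda T}.\tag{21}$$

In the range of part 1, Theorem 3.6 shows that $\mathcal N(1/(4T))$ and $\mathcal N(\ell^2/T)$ are both within a factor $\ell^C$ of $n^2T^{-1/\kappa_L}$. Part 1 follows from (20) and (21).

For part 2, let $\lambda$ increase to $\lambda_1$ in (21), and apply (20) when $4T\lambda_1\le1$. ∎

**Proof of Corollary 4.3.** Multiplying a metric by a constant does not change the condition number. We may therefore write the skeleton metric as
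$$\|A\|_{\rm sk}^2=n^{L+1}\sum_{p\text{ skeleton}}\dot V_p^2.$$
With probability $1-o(1)$, every weight has $W_e^2\ge n^{-6}$, and every skeleton path has
$$n^{-5}\le n^{L+1}V_p^2\le\ell^C.$$
For the lower bound on $V_p$, apply Markov's inequality to the finite moment of order $-0.9$ of a product of $L+1$ standard Gaussians. Then take a union bound over the $O(n^2)$ skeleton paths.

Put $a(p)=\dot V_p/V_p=\sum_{e\in p}A_e/W_e$. Consider a path $p$ with node indices $i_0,\dots,i_L$. Let $p^r$ use index $i_{r-1}$ below layer $r$ and index $i_r$ from layer $r$ onward. Let $\bar p^{\,r}$ use index $i_r$ throughout. These are skeleton paths, and
$$a(p)=\sum_{r=1}^La(p^r)-\sum_{r=1}^{L-1}a(\bar p^{\,r}).$$
Since $\sum_pV_p^2=\varphi_o\le C$, it follows that $\|A\|_P^2\le n^6\|A\|_{\rm sk}^2$.

Conversely, for horizontal $A$, (6) gives $a(p)^2\le Cn^{10}\|A\|_P^2$. Hence $\|A\|_{\rm sk}^2\le n^{13}\|A\|_P^2$.

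The condition numbers in the two metrics thus differ by a factor of at most $n^{19}$. By Theorem 3.6,
$$\ell^{-C}n^{\kappa_L+\kappa_{L-1}}\le\lambda_D/\lambda_1\le\ell^Cn^{\kappa_L+\kappa_{L-1}+2},$$
which proves the claim. ∎
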